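# Winning Streaks Reveal Expected Utility in Preferential Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential Bayesian optimization (BO) can save experiments by comparing each new experiment with the previous one. We show that this choice also changes what can be learned. Suppose that an experiment has a random utility, with bounded noise whose unknown law depends on the input, and that comparisons of realized utilities follow the Bradley–Terry–Luce model. With two new experiments per duel, the minimax regret in expected utility is linear. With consecutive comparisons, the probabilities of *winning streaks* determine the utility distributions of two inputs up to a common shift. This holds whenever their ranges are disjoint, and otherwise for all but countably many values of the gap between their means. A quantitative version gives regret $T\exp(-c\sqrt{\log T})$ for the linear, squared exponential and Matérn kernels, provided the objective varies by more than the width of the noise. The same bound holds without this condition on average over the scale of the objective. For Matérn kernels, and already for three inputs, we prove that the minimax regret is $T\exp(-\Theta(\sqrt{\log T}))$.

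## 1 Introduction

Preferential BO optimizes a black-box function by asking a person which of two candidates is better (González et al., 2017). Often a candidate must be experienced before it can be judged. An occupant has to sit in a room, and a taster has to eat the food.

For such problems, the POP-BO algorithm of Xu et al. (2024) uses the previous input as the reference, $x_t'=x_{t-1}$. The person compares the current experience with the one still in memory, so a duel costs one experiment instead of two. In their model an input always produces the same utility, and the saving is a factor of two.

Real experiments do not repeat exactly. A thermostat setting may be pleasant on most days and occasionally cause a draught. The person then compares *realized* utilities, while regret is measured in *expected* utility. The two can disagree. A gamble that pays $3$ with probability $0.3$ and $-1$ otherwise has positive mean, but it beats a sure $0$ with probability about $0.474$ under the logistic link.

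With the reference $x_t'=x_{t-1}$, each realized utility enters two comparisons, against two different opponents. This suggests our question.

> *Does the overlap between consecutive duels make it possible to maximize expected utility?*

Two bits per experiment might seem too few to learn about an arbitrary distribution. Indeed, a chain that restarts after any fixed number of experiments suffers linear regret. We show that an unbroken chain succeeds, and we determine its rate. We first review the closest work.

**Preferential BO.** The regret bound of Xu et al. (2024) has been improved by Pásztor et al. (2024), Kayal et al. (2025) and Ben Yahmed et al. (2026). In particular, Kayal et al. obtain $\tilde O(\sqrt{\gamma_TT})$, where $\gamma_T$ is the maximum information gain. These results take utility to be a deterministic function of the input. Erarslan et al. (2025) develop a practical method for consecutive comparisons and note that it does not model random variation in production.

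**Hidden Context.** Siththaranjan et al. (2024) show that independent comparisons with hidden context do not determine even the ordering of expected utilities. Gölz et al. (2025) quantify the resulting loss when each member of a Bradley–Terry population answers once. Aiyer and Shao (2026) study ranking by average utility when the same pair can be compared repeatedly within one context. In these models the hidden variable belongs to a user or a prompt. Here it belongs to an experiment, and no comparison of two experiments is ever repeated.

**Inverse Spectral Problems.** Pushnitski and Treil (2025a,b) recover a measure from the eigenvalues and spectral weights of an associated Cauchy operator, using a Lyapunov equation. We use their observation. The streaks of a single input give the eigenvalues but not those weights. Our task is to recover the weights from the interaction of two inputs, and to do so from noisy data. The geometric eigenvalue decay that we need is an instance of the displacement principle described by Beckermann and Townsend (2017).

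**Our contributions.**

- **Identifiability.** Consecutive comparisons determine entire utility distributions, with no parametric, symmetry or smoothness assumption on the noise (Thm. 3.1).
- **Algorithm design.** A finite-sample error bound (Thm. 3.2) leads to an algorithm with regret $T\exp(-c\sqrt{\log T})$ (Thm. 5.1). To our knowledge, no sublinear bound was available for this protocol under unknown input-dependent noise.
- **Lower bounds.** The rate is optimal up to the constant in the exponent, and independent duels have linear regret on the same class (Thm. 5.2). Some condition on the objective is necessary in the worst case (Prop. 5.4).

## 2 Problem Statement

We wish to maximize an unknown function $f$ over a nonempty compact set $\mathcal X\subset\mathbb R^d$.

**Assumption 2.1.** The function $f$ belongs to $\mathcal B_f=\{f\in\mathcal H_k:\|f\|_k\le B\}$, where $\mathcal H_k$ is the reproducing kernel Hilbert space of a kernel $k$. For some $\alpha>0$ and all $x,x'\in\mathcal X$, we have $k(x,x)\le1$ and $\|k(x,\cdot)-k(x',\cdot)\|_k\le C_k\|x-x'\|^\alpha$.

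After normalization, this covers the linear and squared exponential kernels and Matérn kernels of every smoothness. It implies $|f|\le B$.

**Assumption 2.2.** An experiment at $x$ has an unobserved utility $U$, drawn independently of the past from a law $\mu_x$. We have $\mathbb EU=f(x)$ and $|U-f(x)|\le W$, where $W>0$.

We call the law of $U-f(x)$ the *noise law* at $x$. It is unknown and may depend on $x$ in any measurable way. The bounds $B$ and $W$ are known.

**Assumption 2.3.** The learner runs experiments at $x_0,x_1,\dots$, with utilities $U_0,U_1,\dots$. At step $t\ge1$ it observes one bit $\mathbf 1_t$. Given $U_t$ and everything before it,
$$\mathbb P(\mathbf 1_t=1)=\sigma(U_t-U_{t-1}),\qquad \sigma(u)=1/(1+e^{-u}).$$

When the noise vanishes, this is the Bradley–Terry–Luce feedback used by POP-BO. We measure performance by
$$R_T=\sum_{t=1}^T\big(f(x^\star)-f(x_t)\big),\qquad x^\star\in\arg\max f.$$

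For comparison, we also consider *sessions of length $m$*. The experiments are divided into consecutive groups of $m$, and comparisons between different groups are unavailable. The case $m=2$ is the usual protocol with two new experiments per duel.

## 3 Inference from Winning Streaks

**Notations.** We write $\operatorname{osc}f=\max f-\min f$. A law is *admissible* if its mean lies in $[-B,B]$ and its support lies within $W$ of its mean. The *gap* $\Delta(\mu,\nu)$ is the mean of $\mu$ minus the mean of $\nu$. Two laws are *$g$-separated* if the convex hulls of their supports are at distance at least $g$. The translate of a law $Q$ by $\theta$ is $Q^\theta$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of the problem, and never on $f$, the noise laws or $T$. All proofs are in the appendices.

### 3.1 Identifiability

Suppose we run $r\ge1$ experiments with law $\mu$, followed by $s\ge0$ experiments with law $\nu$. The probability that every comparison within this block favors the later experiment is
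$$q_{\mu\nu}(r,s)=\mathbb E\prod_{t=2}^{r+s}\sigma(U_t-U_{t-1}).$$
We call the numbers $q_{\mu\nu}(r,s)$ and $q_{\nu\mu}(r,s)$ the *streak probabilities* of the pair.

Independent duels reveal only $q_{\mu\nu}(1,1)$. In a chain, even comparing an input with itself is informative. For instance, $q_{\mu\nu}(3,0)=\frac14-\operatorname{Var}\big(\mathbb E[\sigma(U_2-U_1)\mid U_2]\big)$.

**Theorem 3.1 (Identifiability).** *Call a pair of compactly supported laws identified if every compactly supported pair with the same streak probabilities is obtained from it by a common translation.*

1. *Every pair that is $g$-separated for some $g>0$ is identified.*
2. *For any compactly supported $Q,\tilde Q$, the pair $(Q^\theta,\tilde Q)$ is identified for all but countably many $\theta$.*

The proof starts from the factorization
$$\sigma(u'-u)=e^{-u/2}\,\kappa(u-u')\,e^{u'/2},\qquad \kappa(u)=\frac1{2\cosh(u/2)}.\tag{1}$$
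Along a streak, all interior exponentials cancel. What remains is a power of a symmetric integral operator. Streaks at one input reveal its eigenvalues, and streaks that pass from one input to the other supply the remaining spectral data.

### 3.2 Bounding the Error in the Gap

With finitely many experiments we see only short streaks, and only approximately. Two pairs are *$(K,\varepsilon)$-close* if their streak probabilities with $r,s\le K$ differ by at most $\varepsilon$.

**Theorem 3.2 (Gap Error Bound).** *For every $p\ge1$ there are $A,C,\delta_0>0$, depending only on $B,W,p$, with the following property. For $0<\delta\le\delta_0$, set*
$$\ell=\log(1/\delta),\qquad K=\lceil A\ell\rceil,\qquad \varepsilon=e^{-A\ell^2}.\tag{2}$$
*Call an admissible pair $(\mu,\nu)$ stable if every admissible pair $(\mu',\nu')$ that is $(K,\varepsilon)$-close to it satisfies*
$$|\Delta(\mu,\nu)-\Delta(\mu',\nu')|\le C\sqrt\delta.$$

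1. *Every $\delta$-separated admissible pair is stable.*
2. *For any two noise laws there is a set $E\subset\mathbb R$ of Lebesgue measure at most $\delta^p$ such that every admissible pair with these noise laws and with gap outside $E$ is stable.*

About $\ell$ eigenvalues matter at resolution $\delta$. Isolating one of them takes a polynomial of degree $O(\ell)$ with coefficients of size $e^{O(\ell^2)}$. This accounts for the square in (2), and hence for the $\sqrt{\log T}$ in the regret.

## 4 Algorithm

Take $p=1+d/\alpha$ in Thm. 3.2. Set $\ell=\sqrt{\log T/(5A)}$, and define $\delta,K,\varepsilon$ by (2). By Assumption 2.1, there is a set $\mathcal X_\delta\subset\mathcal X$ of size at most $C\delta^{-d/\alpha}$ that is a $\delta$-net for the distance $\|k(x,\cdot)-k(x',\cdot)\|_k$. Let
$$H=|\mathcal X_\delta|^2K(K+1),\qquad n=\lceil2\varepsilon^{-2}\log(2HT)\rceil.$$

**Algorithm 1 (Streak-based Preferential BO).**

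1. For all $a,b\in\mathcal X_\delta$, $1\le r\le K$ and $0\le s\le K$, run $n$ disjoint blocks. Each block has $r$ experiments at $a$ followed by $s$ at $b$. Let $\hat q_{ab}(r,s)$ be the fraction of blocks in which all internal comparisons equal $1$.
2. Let $\mathcal C$ be the set of families $(\mu'_a)_{a\in\mathcal X_\delta}$ of admissible laws such that $|q_{\mu'_a\mu'_b}(r,s)-\hat q_{ab}(r,s)|\le\varepsilon/2$ for all these $a,b,r,s$.
3. Choose any member of $\mathcal C$, and let $\hat x$ be an input at which its mean is largest. If $\mathcal C$ is empty, choose any $\hat x\in\mathcal X_\delta$.
4. Report $\hat x$ and play it in all remaining steps.

**Remark 4.1.** The algorithm is meant to establish the statistical rate. We make no claim about the cost of computing Step 3.

## 5 Theoretical Analysis

### 5.1 Regret Bound and Convergence Rate

**Theorem 5.1 (Upper Bound).** *There are $c,C>0$ such that Alg. 1 has the following guarantees, with $r_T=C\exp(-c\sqrt{\log T})$.*

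1. *If $\operatorname{osc}f\ge2W+r_T$, then $\mathbb ER_T\le Tr_T$. Moreover, $f(x^\star)-f(\hat x)\le r_T$ with probability at least $1-1/T$.*
2. *Fix any $f\in\mathcal B_f$ and any noise laws. Let $\mathbb E_\theta$ refer to the objective $\theta f$ with these noise laws. Then $\int_0^1\mathbb E_\theta R_T\,d\theta\le Tr_T$.*

The condition in part 1 says only that the best input is clearly better than the worst. The near-optimal inputs may have arbitrarily overlapping distributions, and the learner is not told where the worst input is. Part 2 needs no such condition.

### 5.2 Lower Bounds

For $g>0$, let $\mathcal E_g$ be the class of environments that satisfy Assumptions 2.1 and 2.2 and have $\operatorname{osc}f\ge2W+g$.

**Theorem 5.2 (Lower Bound).** *Let $k$ be a Matérn kernel on $[0,1]^d$, or a strictly positive definite kernel on a finite set with at least three points. Fix $W,g>0$, and let $B$ be a sufficiently large constant. There is $C>0$ such that every algorithm satisfies, for $T\ge2$,*
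$$\sup_{\mathcal E_g}\mathbb ER_T\ge T\exp(-C\sqrt{\log T}).$$
*With sessions of length $m$, every algorithm satisfies $\sup_{\mathcal E_g}\mathbb ER_T\ge e^{-Cm}T$.*

**Corollary 5.3 (Minimax Regret).** *In the setting of Thm. 5.2, the minimax regret over $\mathcal E_g$ is*
$$T\exp\big(-\Theta(\sqrt{\log T})\big)\ \text{ with consecutive comparisons},\qquad \Theta(T)\ \text{ with independent duels}.$$

Alg. 1 only uses blocks of length $O(\sqrt{\log T})$. The bound for sessions shows that this order of length is necessary for the minimax rate.

**Proposition 5.4 (A Condition Is Needed).** *There is $c_W>0$ such that the following holds for every kernel and every $f\in\mathcal B_f$ with $\operatorname{osc}f\le c_W$. One can choose noise laws for $f$ and for $-f$ under which every algorithm has the same distribution of feedback. In one of the two environments, $\mathbb ER_T\ge\frac12T\operatorname{osc}f$.*

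In particular, the exceptional gaps in Thm. 3.1 do occur.

## 6 Conclusion and Future Work

When experiments are noisy, using the previous experiment as the reference makes expected utility learnable on a class where independent duels fail. The optimal average regret decays faster than every power of $1/\log T$ and more slowly than every power of $1/T$.

We have not matched the constants in the exponent. We have also not located, between $c_W$ and $2W$, the oscillation at which worst-case learning becomes possible. Thm. 5.2 does not cover the squared exponential kernel on a continuum. Finally, the proofs use the algebra of the logistic link, and we do not know whether Thm. 3.1 holds for the probit link.

## Appendix A. Preliminaries

Put $L=4(B+W)$ and $\rho=\tanh^2(W/2)\in(0,1)$. In this appendix, each law is supported in an interval of length $2W$ contained in $[-L,L]$.

On $L^2(\mu)$, let $M$ be the integral operator with kernel $\kappa(u-u')$, and let $S$ be multiplication by $e^u$. Set $v(u)=e^{u/2}$ and $w(u)=e^{-u/2}$. We have
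$$\kappa(u-u')=\frac{v(u)v(u')}{e^u+e^{u'}}=\int_0^\infty v(u)e^{-te^u}\,v(u')e^{-te^{u'}}\,dt.$$
Thus $\kappa$ is a positive semidefinite kernel, and $M$ has trace $\kappa(0)=1/2$. Uniqueness of the Laplace transform shows that $M$ is injective.

Let $(\varphi_i)$ be an orthonormal eigenbasis of $M$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. If there are only $J$ of them, put $\lambda_{J+1}=0$. Write $v_i=\langle v,\varphi_i\rangle$ and $w_i=\langle w,\varphi_i\rangle$, with signs chosen so that $v_i\ge0$.

For real $z$, let $\kappa_z(u)=\kappa(u-z)$, and let $R_z$ be multiplication by $\tanh((u-z)/2)$. The identity $1-\tanh a\tanh b=\cosh(a-b)/(\cosh a\cosh b)$ gives
$$M=R_zMR_z+2\,\kappa_z\otimes\kappa_z.\tag{3}$$

**Lemma A.1.**

*(a) $\lambda_{i+1}\le\rho\lambda_i$. Consequently, the eigenvalues are simple and $\lambda_1\ge(1-\rho)/2$. Also $\varphi_1\ge0$.*

*(b) $\langle\varphi_i,S\varphi_j\rangle=v_iv_j/(\lambda_i+\lambda_j)$, and both $v_i^2$ and $w_i^2$ lie in $[2e^{-L}\lambda_i,\,2e^L\lambda_i]$.*

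*(c) Let $S_J=\big(v_iv_j/(\lambda_i+\lambda_j)\big)_{i,j\le J}$, and define*
$$G(z)=\int\sigma(u-z)\,d\mu(u),\qquad G_J(z)=v_{1:J}^\top(S_J+e^z)^{-1}v_{1:J}.$$
*Then $0\le G(z)-G_J(z)\le C(1+e^{-z})\lambda_{J+1}$.*

*Proof.* (a) Take $z$ in (3) to be the midpoint of the supporting interval, so that $\|R_z\|^2\le\rho$. Interlacing for a rank-one perturbation gives $\lambda_{i+1}(M)\le\lambda_i(R_zMR_z)\le\rho\lambda_i(M)$. The bound on $\lambda_1$ follows from the trace. Since $\kappa>0$, the function $|\varphi_1|$ also maximizes the Rayleigh quotient, so $\varphi_1=|\varphi_1|$.

(b) We have the Lyapunov equations $SM+MS=v\otimes v$ and $S^{-1}M+MS^{-1}=w\otimes w$. Take their matrix entries and use $e^{-L}\le S\le e^L$.

(c) Put $y^\star=(S+e^z)^{-1}v=e^{-z/2}\kappa_z$, so that $G(z)=\langle v,y^\star\rangle$. For every $y\in L^2(\mu)$,
$$2\langle v,y\rangle-\langle y,(S+e^z)y\rangle=G(z)-\langle y-y^\star,(S+e^z)(y-y^\star)\rangle.$$
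By (b), the maximum of the left side over $\operatorname{span}(\varphi_1,\dots,\varphi_J)$ is $G_J(z)$. Let $\psi$ be the component of $\kappa_z$ orthogonal to this span. Taking $y$ to be the projection of $y^\star$ gives
$$0\le G(z)-G_J(z)\le(e^L+e^z)e^{-z}\|\psi\|^2.$$
Cauchy–Schwarz for the kernel $\kappa$ yields
$$\|\psi\|^4=\langle\psi,\kappa_z\rangle^2\le\kappa(0)\langle\psi,M\psi\rangle\le\tfrac12\lambda_{J+1}\|\psi\|^2.\qquad\square$$

We mark the corresponding objects for a second law $\nu$ with a tilde, and define
$$m_{ij}=\iint\varphi_i(u)\,\kappa(u-u')\,\tilde\varphi_j(u')\,d\mu(u)\,d\nu(u').$$

**Lemma A.2.** *If $\mu$ and $\nu$ are $g$-separated, then $|m_{i1}|\ge cg\lambda_i$ and $|m_{1j}|\ge cg\tilde\lambda_j$ for all $i,j$.*

*Proof.* Let $z$ lie in the convex hull of the support of $\nu$. On the support of $\mu$, the difference $u-z$ has constant sign and $g\le|u-z|\le2L$. Apply (3) to $\varphi_i$ and take the inner product with $R_z^{-1}\varphi_i$. Since $\coth a-\tanh a=2/\sinh2a$, we obtain
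$$\lambda_i\int\frac{2\varphi_i(u)^2}{\sinh(u-z)}\,d\mu(u)=\langle\varphi_i,\kappa_z\rangle\int\frac{\varphi_i(u)}{\sinh((u-z)/2)}\,d\mu(u).$$
Hence $|\langle\varphi_i,\kappa_z\rangle|\ge2\lambda_i\sinh(g/2)/\sinh(2L)$. By continuity, $\langle\varphi_i,\kappa_z\rangle$ has the same sign for all such $z$. Integrate it against $\tilde\varphi_1(z)\,d\nu(z)$. This measure is nonnegative and has mass at least $e^{-L/2}\tilde v_1\ge c$, which gives the first bound. The second follows by exchanging the laws. $\square$

We also need a standard estimate for small values of analytic functions.

**Lemma A.3.** *Let $\Omega$ be a strip $|\operatorname{Im}z|<a$ or a half-plane $\operatorname{Re}z>-a$, and let $\mathcal K\subset\Omega$ be compact. Let $F$ be holomorphic on $\Omega$, with $|F|\le1$ and $\max_{\mathcal K}|F|\ge e^{-b}$ for some $b\ge1$. Then, for $0<\eta\le1/2$,*
$$|F(z)|\ge e^{-Cb\log(1/\eta)}$$
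*for all real $z\in\mathcal K$ outside a set of measure at most $\eta$. Here $C$ depends only on $\Omega$ and $\mathcal K$.*

*Proof.* Map $\Omega$ conformally onto the unit disc, with real points going to real points. This distorts lengths on $\mathcal K$ by a bounded factor, so we may assume $\mathcal K=\{|z|\le r\}$. Fix $r_1\in(r,1)$. Let $z_1,\dots,z_n$ be the zeros of $F$ in $|z|<r_1$, and let $\beta$ be their Blaschke product. The maximum principle gives $|F/\beta|\le1$.

On $\mathcal K$, each factor of $\beta$ has modulus at most $(r+r_1)/(1+rr_1)<1$. Therefore $n\le Cb$. Harnack's inequality for $-\log|F/\beta|$ on $|z|<r_1$ gives $|F/\beta|\ge e^{-Cb}$ on $\mathcal K$. Finally, $|\beta(z)|\ge2^{-n}\prod_i|z-z_i|$. By the inequality of Pólya (1928), the real points at which a monic polynomial of degree $n\ge1$ has modulus at most $t^n$ form a set of measure at most $4t$. Take $t=c\eta$. $\square$

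## Appendix B. Proof of Thm. 3.1

Choose $B$ and $W$ so that the given pair and the competing pair $(\mu',\nu')$ are admissible. Primes mark the objects of the competing pair. Define
$$P_{ij}=w_im_{ij}\tilde v_j,\qquad P^*_{ij}=v_im_{ij}\tilde w_j.$$
By (1),
$$q_{\mu\nu}(r,0)=\sum_iv_iw_i\lambda_i^{r-1},\tag{4}$$
and, for $r,s\ge1$,
$$q_{\mu\nu}(r,s)=\sum_{i,j}P_{ij}\lambda_i^{r-1}\tilde\lambda_j^{s-1},\qquad q_{\nu\mu}(s,r)=\sum_{i,j}P^*_{ij}\lambda_i^{r-1}\tilde\lambda_j^{s-1}.\tag{5}$$
Lemma A.1 and $|m_{ij}|\le1/2$ show that $\sum|v_iw_i|$, $\sum|P_{ij}|$ and $\sum|P^*_{ij}|$ are at most $C$. Whenever $m_{ij}\ne0$,
$$\frac{P^*_{ij}}{P_{ij}}=\frac{v_i/w_i}{\tilde v_j/\tilde w_j}.\tag{6}$$

Translating both primed laws by $\theta$ preserves their streak probabilities and multiplies $\tilde v'_1/\tilde w'_1$ by $e^\theta$. Since the top eigenfunctions are nonnegative, this ratio and $\tilde v_1/\tilde w_1$ lie in $[e^{-(B+W)},e^{B+W}]$. After a translation of size at most $2(B+W)$, which keeps the supporting intervals in $[-L,L]$, we may assume
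$$\tilde v'_1/\tilde w'_1=\tilde v_1/\tilde w_1.\tag{7}$$

Suppose that all $m_{i1}$ and $m_{1j}$ are nonzero. A finite signed measure with compact support is determined by its moments. The eigenvalues are simple and $v_iw_i\neq0$, so (4) determines all $\lambda_i$ and $v_iw_i$. The same holds for $\nu$, and then (5) determines all $P_{ij}$ and $P^*_{ij}$.

By (6) with $j=1$ and by (7), the two pairs have the same ratios $v_i/w_i$. By (6) with $i=1$, they then have the same ratios $\tilde v_j/\tilde w_j$. As $v_i^2=(v_iw_i)(v_i/w_i)$, they have the same $v_i$, and likewise the same $\tilde v_j$. Lemma A.1(c) gives $G=G'$. Since $G(z)=\int e^u(e^u+e^z)^{-1}d\mu(u)$, uniqueness of the Stieltjes transform gives $\mu=\mu'$. Similarly, $\nu=\nu'$.

Part 1 now follows from Lemma A.2. For part 2, we may assume that $Q$ and $\tilde Q$ have mean zero. Translating a law preserves its eigenvalues and translates its eigenfunctions. The coefficients of $(Q^\theta,\tilde Q)$ are therefore
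$$m_{ij}(\theta)=\iint\varphi_i(u)\,\kappa(u+\theta-u')\,\tilde\varphi_j(u')\,dQ(u)\,d\tilde Q(u').\tag{8}$$
These functions are holomorphic and bounded by $1$ on $|\operatorname{Im}\theta|<\pi/2$. At $\theta=3W$ the pair is $W$-separated. Thus none of the functions $m_{i1},m_{1j}$ vanishes identically, and together they have countably many zeros. $\square$

## Appendix C. Proof of Thm. 3.2

Let $J$ and $\tilde J$ count the eigenvalues $\lambda_i\ge\delta$ and $\tilde\lambda_j\ge\delta$. For small $\delta$, both counts lie between $1$ and $C\ell$. We first show that, for some $D=D(B,W,p)\ge1$, the pairs in both parts of the theorem satisfy
$$|m_{i1}|,\ |m_{1j}|\ge e^{-D\ell^2}\qquad(i\le J,\ j\le\tilde J).\tag{9}$$

For part 1, Lemma A.2 gives the stronger bound $c\delta^2$. For part 2, it shows that the relevant functions (8) have modulus at least $c\delta$ at $\theta=3W$. Apply Lemma A.3 to each of them, with $\mathcal K=[-2B,2B]\cup\{3W\}$, $b=C\ell$ and $\eta=\delta^{p+1}$. This gives (9) outside a set of gaps of measure at most $C\ell\delta^{p+1}\le\delta^p$.

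**Main proof.** We show that (9) implies stability. Let $(\mu',\nu')$ be $(K,\varepsilon)$-close to $(\mu,\nu)$, and normalize it as in (7). Throughout, $\delta$ is sufficiently small. We put $\zeta=e^{-(D+1/2)\ell^2}$ and write $X\approx Y$ for $X/Y=1+O(\delta)$.

*Step 1: polynomials that isolate one eigenvalue.* Fix $i\le J$. The open window $(\sqrt\rho\,\lambda_i,\ \lambda_i/\sqrt\rho)$ contains no other eigenvalue of $M$ and at most one eigenvalue of $M'$. Let $\Sigma_i$ be the set of eigenvalues of $M$ or $M'$ that are at least $\delta^2$ and lie outside this window. It has $O(\ell)$ elements. Define
$$p_i(x)=\Big(\frac x{\lambda_i}\Big)^{\lceil(D+1)\ell\rceil}\prod_{\lambda\in\Sigma_i}\frac{x-\lambda}{\lambda_i-\lambda}.$$
Then $p_i(\lambda_i)=1$, and $p_i$ vanishes on $\Sigma_i$.

For $\lambda\in\Sigma_i$ we have $|\lambda_i-\lambda|\ge(1-\sqrt\rho)\max(\lambda,\lambda_i)$. Hence, for $0\le x<\delta^2$,
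$$|p_i(x)|\le\delta^{(D+1)\ell}e^{C\ell}\le\zeta.$$
The same inequality shows that the absolute values of the coefficients of $p_i$ sum to at most $e^{C_1\ell^2}$. Its degree is at most $C_1\ell$. Here $C_1$ depends only on $B,W,D$.

Define $\tilde p_j$ in the same way. Choose $A$ so that $K\ge C_1\ell+2$ and $\varepsilon e^{2C_1\ell^2}\le\zeta$. Now combine the moments (4) using the coefficients of $p_i(x)$ or $xp_i(x)$, or combine the moments (5) using those of $p_i(x)\tilde p_j(y)$. In each case, the results for the two pairs differ by at most $\zeta$.

*Step 2: matching the eigenvalues.* The combination with $p_i$ equals $v_iw_i+O(\zeta)$, and $|v_iw_i|\ge c\delta$. If the window contained no eigenvalue of $M'$, the primed combination would be $O(\zeta)$, a contradiction. So it contains an eigenvalue $\lambda'_{i'}$, and
$$v_iw_i=p_i(\lambda'_{i'})v'_{i'}w'_{i'}+O(\zeta),\qquad \lambda_iv_iw_i=\lambda'_{i'}p_i(\lambda'_{i'})v'_{i'}w'_{i'}+O(\zeta).$$
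It follows that $\lambda'_{i'}/\lambda_i=1+O(\zeta/\delta^2)$. Each of the $O(\ell)$ linear factors of $p_i(\lambda'_{i'})$ is then $1+O(\zeta/\delta^2)$, so $p_i(\lambda'_{i'})\approx1$.

This argument does not use (9), so it also applies with the pairs exchanged. In particular, every eigenvalue of $M'$ that is at least $\delta/\sqrt\rho$ is matched with one of $\lambda_1,\dots,\lambda_J$. This includes every eigenvalue larger than the match of $\lambda_J$. The windows are disjoint and ordered, so $i'=i$. We have shown that
$$\lambda'_i\approx\lambda_i,\qquad v'_iw'_i\approx v_iw_i\quad(i\le J),\qquad \lambda'_{J+1}\le C\delta.\tag{10}$$
The same statements hold for $\nu$.

*Step 3: matching the weights.* On either spectrum, $|p_i|\le2$ at index $i$ and $|p_i|\le\zeta$ at all other indices. The combination of (5) with $p_i\tilde p_j$ therefore gives
$$P_{ij}=(1+O(\delta))P'_{ij}+O(\zeta).$$
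For the indices in (9), Lemma A.1(b) gives $|P_{ij}|\ge c\delta e^{-D\ell^2}\ge\zeta/\delta$. Hence $P'_{ij}\approx P_{ij}$, and the same holds for $P^*_{ij}$.

By (6) and (7), we get first $v'_i/w'_i\approx v_i/w_i$ and then $\tilde v'_j/\tilde w'_j\approx\tilde v_j/\tilde w_j$. Together with (10), this gives
$$v'_i\approx v_i\quad(i\le J),\qquad \tilde v'_j\approx\tilde v_j\quad(j\le\tilde J).$$

*Step 4: matching the means.* The entries of $S_J$ are bounded by $e^L$, so $\|S_J-S'_J\|\le CJ\delta$. Both matrices have all eigenvalues at least $e^{-L}$, because they are compressions of multiplication by $e^u$. Also $\|v_{1:J}\|\le C$ and $\|v_{1:J}-v'_{1:J}\|\le C\delta$. The resolvent identity gives $|G_J-G'_J|\le C\ell\delta$. By Lemma A.1(c) and (10),
$$|G(z)-G'(z)|\le C\delta(\ell+e^{-z}).$$
Bounded support also gives $|G(z)-G'(z)|\le Ce^{-|z|}$.

Since $\int_{\mathbb R}(\sigma(u-z)-\sigma(u'-z))\,dz=u-u'$, the means of $\mu$ and $\mu'$ differ by $\int(G-G')\,dz$. Use the first bound on $|z|\le\ell/2$ and the second elsewhere. The difference is at most
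$$C\delta(\ell^2+e^{\ell/2})+Ce^{-\ell/2}\le C\sqrt\delta.$$
The same argument applies to $\nu$ and $\nu'$. The translation in (7) did not change the gap, so the theorem follows. $\square$

## Appendix D. Proof of Thm. 5.1

By enlarging $C$, we may assume that $T$ is large. Since $\varepsilon^{-2}=T^{2/5}$ and $KH=T^{o(1)}$, Step 1 takes at most $2KHn\le\sqrt T$ experiments.

Distinct blocks use distinct experiments, so their internal comparisons are independent. By Hoeffding's inequality, the true laws belong to $\mathcal C$ with probability at least $1-2He^{-n\varepsilon^2/2}\ge1-1/T$. Exploration and the failure event contribute at most $2B\sqrt T+2B$ to the expected regret.

We work on the complementary event. Let $f'$ be the mean function of the family chosen in Step 3. Every true pair is $(K,\varepsilon)$-close to the corresponding chosen pair. Let $x^+$ and $x^-$ maximize and minimize $f$ on $\mathcal X_\delta$. Their values are within $B\delta$ of $\max f$ and $\min f$.

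*Part 1.* Take $r_T$ to be a sufficiently large multiple of $\sqrt\delta=\exp(-c\sqrt{\log T})$. Then the true laws at $x^+$ and $x^-$ are $\delta$-separated. By Thm. 3.2,
$$f'(\hat x)-f'(x^-)\ge f'(x^+)-f'(x^-)\ge f(x^+)-f(x^-)-C\sqrt\delta\ge2W+\delta.$$
Thus the *chosen* laws at $\hat x$ and $x^-$ are $\delta$-separated. Applying Thm. 3.2 to that pair gives
$$f(\hat x)-f(x^-)\ge f'(\hat x)-f'(x^-)-C\sqrt\delta\ge f(x^+)-f(x^-)-2C\sqrt\delta.$$
Hence $f(x^\star)-f(\hat x)\le B\delta+2C\sqrt\delta$, and both claims follow.

*Part 2.* Put $o=f(x^+)-f(x^-)$. For every $\theta\in[0,1]$, each point of $\mathcal X_\delta$ has regret at most $o+B\delta$. We may therefore assume $o>0$.

For $x\in\mathcal X_\delta$, choose $b(x)\in\{x^+,x^-\}$ with $|f(x)-f(b(x))|\ge o/2$. Necessarily $b(x^+)=x^-$. The laws at $x$ and $b(x)$ have gap $\theta(f(x)-f(b(x)))$. By Thm. 3.2, all these pairs are stable for $\theta$ outside a set of measure at most $2|\mathcal X_\delta|\delta^p/o\le C\delta/o$.

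Outside this set, $f'-\theta f$ is constant on $\mathcal X_\delta$ up to $C\sqrt\delta$, so $\hat x$ has regret at most $C\sqrt\delta$. The exceptional set contributes at most $(o+B\delta)\min(1,C\delta/o)\le C\delta$ per step to the integral. $\square$

## Appendix E. Proofs of Prop. 5.4 and Thm. 5.2

It suffices to consider deterministic learners, since we can condition on the random seed. Fix a sequence of bits and write $e_t=2\cdot\mathbf 1_t-1$. These bits determine the inputs $x_0,\dots,x_T$. Their probability is
$$2^{-T}\,\mathbb E\prod_{t=1}^T\Big(1+e_t\tanh\frac{U_t-U_{t-1}}2\Big),\tag{11}$$
where the $U_t\sim\mu_{x_t}$ are independent. Throughout this appendix, $V=W/8$.

### E.1 A deformation that the chain cannot see

For $y\ge1$ and $\tau\ne0$, define $u\ge|\tau|$ by $\cosh u=y\cosh\tau$. Let $\omega_{\tau,y}$ be the unique law on $\{-u,u\}$ with $\mathbb E\sinh U=\sinh\tau$. Its mean is
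$$\frac{u\sinh\tau}{\sinh u}=\sinh\tau\;\Lambda(y\cosh\tau),\qquad \Lambda(z)=\int_0^\infty\frac{dt}{z+\cosh t}.\tag{12}$$
Here we used the elementary integral $\Lambda(\cosh u)=u/\sinh u$.

Put $Z=(\sinh U-\sinh\tau)/\cosh\tau$. For $U\sim\omega_{\tau,y}$ and $U'\sim\omega_{\tau,y'}$,
$$\mathbb EZ=0,\qquad \mathbb EZ^2=y^2-1,\qquad \tanh\frac{U-U'}2=\frac{\sinh U-\sinh U'}{\cosh U+\cosh U'}=\frac{Z-Z'}{y+y'}.\tag{13}$$
Each experiment enters at most two comparisons. Thus only the first two moments of $Z$ matter, and these do not depend on $\tau$.

*Proof of Prop. 5.4.* As $y$ increases from $1$ to $\cosh V$, the mean of $\omega_{V,y}$ decreases continuously from $V$ to some $V-c_W<V$. Choose $y(x)$ so that this mean is $V+f(x)-\max f$. Up to additive constants, which we remove by translation, the environments $(\omega_{V,y(x)})_x$ and $(\omega_{-V,y(x)})_x$ have objectives $f$ and $-f$. Their noise is at most $4V\le W$.

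By (13), the product in (11) is a polynomial of degree at most two in each $Z_t$. Its expectation is therefore the same in both environments. At every input, the two instantaneous regrets sum to $\operatorname{osc}f$. $\square$

### E.2 Two laws that short chains cannot distinguish

To work within $\mathcal E_g$, we must also hide the difference from comparisons with deterministic utilities. We use moment matching, in the tradition of Lepski et al. (1999). Our constraints are nonlinear, so we solve them by the Borsuk–Ulam theorem, as DeVore et al. (1989) do for nonlinear widths. We then use $\tau$ to separate the means.

Let $I=\lceil2B/V\rceil+2$ and $c_l=\cosh(lV)$ for $0\le l\le I$. For $\tau\in[V/2,V]$, define the grid
$$\Gamma_\tau=\{\pm\operatorname{arccosh}(c_l\cosh\tau):0\le l\le I\}.$$
The map $u\mapsto\operatorname{arccosh}(\cosh u\cosh\tau)$ is $1$-Lipschitz, equals $\tau$ at $0$, and is at least $|u|$. Hence neighboring grid points are at most $2V$ apart, and the convex hull of the grid contains $[-2B-2V,2B+2V]$.

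**Lemma E.1.** *For every $m\ge1$ there are $\tau\in[V/2,V]$ and laws $\nu_+,\nu_-$ on $[-2V,2V]$ with the following properties.*

*(a) Their means are $\bar u\pm\Delta_m$, where $\Delta_m\ge e^{-Cm}$.*

*(b) Let $j\le m$. Let each of $\xi,\xi'$ be either the constant $1$ or a function $\tanh((\cdot-\gamma)/2)$ with $\gamma\in\Gamma_\tau$. Then*
$$\mathbb E\Big[\xi(U_1)\,\xi'(U_j)\prod_{i=2}^j\tanh\frac{U_i-U_{i-1}}2\Big]$$
*is the same for i.i.d. samples from $\nu_+$ and from $\nu_-$.*

*Proof.* Let $N=(2I+3)^2m+2$, and let $y_1,\dots,y_N$ be equally spaced from $1$ to $\cosh V$. For a probability vector $\pi$ on these points, draw $Y_i\sim\pi$ and $U_i\sim\omega_{\tau,Y_i}$, independently over $i$. Then $|U_i|\le2V$. Consider the numbers
$$\mathbb E\Big[\chi(Y_1,Z_1)\,\chi'(Y_j,Z_j)\prod_{i=2}^j\frac{Z_i-Z_{i-1}}{Y_i+Y_{i-1}}\Big],$$
where $1\le j\le m$ and $\chi,\chi'$ range over the $2I+3$ functions $1$, $1/(Y+c_l)$ and $Z/(Y+c_l)$. They form a vector $F(\pi)\in\mathbb R^{N-2}$ that is continuous in $\pi$. By (13), $F$ does not depend on $\tau$.

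The set $\{a\in\mathbb R^N:\sum a_i=0,\ \sum|a_i|=2\}$ is a sphere of dimension $N-2$. On it, the positive and negative parts $a^\pm$ are probability vectors, and $a\mapsto F(a^+)-F(a^-)$ is continuous and odd. By the Borsuk–Ulam theorem, it has a zero $a$. Set $\nu_\pm=\sum_ia_i^\pm\omega_{\tau,y_i}$.

If $\cosh\gamma=c_l\cosh\tau$, then
$$\tanh\frac{U-\gamma}2=\frac{Z-z_\gamma}{Y+c_l},\qquad z_\gamma=\frac{\sinh\gamma-\sinh\tau}{\cosh\tau}.$$
Thus (b) holds for *every* $\tau\in[V/2,V]$.

It remains to choose $\tau$. By (12), the means differ by $\sinh\tau\,\Psi(\cosh\tau)$, where $\Psi(z)=\sum_ia_i\Lambda(zy_i)$. This function is holomorphic and bounded by $2\pi$ on $\operatorname{Re}z>-1/(2\cosh V)$. Its $n$th Taylor coefficient at $0$ is
$$(-1)^n\Big(\int_0^\infty\frac{dt}{\cosh^{n+1}t}\Big)\sum_ia_iy_i^n,$$
and the integral is at least $(\cosh1)^{-n-1}$.

Some $|a_i|$ is at least $2/N$. The Lagrange polynomial for the node $y_i$ has denominator of modulus
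$$(i-1)!\,(N-i)!\,\Big(\frac{\cosh V-1}{N-1}\Big)^{N-1}\ge e^{-CN}.$$
The absolute values of its coefficients therefore sum to at most $e^{CN}$. Consequently, $|\sum_ia_iy_i^n|\ge e^{-CN}$ for some $n<N$.

By Cauchy's estimate, $|\Psi|\ge e^{-CN}$ somewhere on the disc $|z|\le1/(4\cosh V)$. Apply Lemma A.3 to $\Psi/(2\pi)$. Take $\mathcal K$ to be the union of this disc and the interval $[\cosh(V/2),\cosh V]$, and take $\eta$ to be a constant smaller than the length of the interval. This gives $\tau\in[V/2,V]$ with $|\Psi(\cosh\tau)|\ge e^{-CN}$. Since $N\le Cm$, part (a) follows, after exchanging $\nu_+$ and $\nu_-$ if necessary. $\square$

### E.3 Main proof of Thm. 5.2

*The environments.* Choose $f_0,h\in\mathcal H_k$ with the following properties:

- $\operatorname{osc}f_0\ge2W+g$;
- $0\le h\le1$, and $h$ vanishes outside the set of maximizers of $f_0$;
- $h(x^{(1)})=1$ and $h(x^{(2)})=0$ for two maximizers $x^{(1)},x^{(2)}$ of $f_0$.

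In the finite case, every function belongs to $\mathcal H_k$. In the Matérn case, $\mathcal H_k$ is a Sobolev space. We take $f_0$ to be a smooth bump with a flat top, and $h$ a smaller smooth bump supported on that top. We require $B\ge\|f_0\|_k+W\|h\|_k$.

Fix $m$, and take $\tau$ and $\nu_\pm$ from Lemma E.1. Fix $0<\eta\le1/2$ and put $\eta_x=\eta h(x)$. Let $\mu^0_x$ be a law on two neighboring points of $\Gamma_\tau$ with mean
$$\frac{f_0(x)-\max f_0-\eta_x\bar u}{1-\eta_x}.$$
This number lies in $[-2B,0]$ if $h(x)=0$, and in $[-2V,2V]$ otherwise. Define
$$\mu_x^\pm=(1-\eta_x)\mu^0_x+\eta_x\nu_\pm.$$
Adding $\max f_0$ to all utilities does not affect the feedback. After this translation, the objectives are
$$f_\pm=f_0\pm\eta\Delta_mh.$$
They have norm at most $B$ and oscillation at least $\operatorname{osc}f_0$. The noise is at most $5V\le W$. Hence both environments belong to $\mathcal E_g$.

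At any input $x$, the two instantaneous regrets sum to at least
$$f_+(x^{(1)})+f_-(x^{(2)})-2f_0(x)\ge\eta\Delta_m.\tag{14}$$

*Indistinguishability.* Give each experiment a label. The label is a star if its utility was drawn from $\nu_\pm$, and otherwise it is the grid point that was drawn. Given the input, the label has the same law in both environments.

The probability of a sequence of labels and bits is the product of the label probabilities and the expression (11). In that expression, the starred utilities are now i.i.d. from $\nu_\pm$, and the others are constants. Expand the product in (11). The expectation of each term factors over the maximal strings of starred steps that are joined by factors of that term. Up to sign, each string contributes an expectation of the form in Lemma E.1(b).

Therefore every outcome without $m+1$ consecutive stars has the same probability in both environments. Each label is a star with conditional probability at most $\eta$. The total variation distance between the two laws of the history thus satisfies
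$$\mathrm{TV}\le(T+1)\eta^{m+1}.$$

*Conclusion.* By (14), one of the environments has $\mathbb ER_T\ge\frac12(1-\mathrm{TV})\,T\eta\Delta_m$. Choose $\eta=\frac12(T+1)^{-1/(m+1)}$, so that $\mathrm{TV}\le1/2$. Then
$$\mathbb ER_T\ge\frac T8\exp\Big(-\frac{\log(T+1)}{m+1}-Cm\Big).$$
Taking $m=\lceil\sqrt{\log T}\rceil$ proves the first claim.

With sessions of length $m$, the factors that join different sessions are absent from (11). Every string then has length at most $m$, so $\mathrm{TV}=0$. Taking $\eta=1/2$ proves the second claim. $\square$
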